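# Weak Scores Characterize Projection-Based Recovery from Non-Gaussian Measurements with Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a signal in the range of an $L$-Lipschitz generative model $G:B^k(r)\to B^n(1)$ from $m$ i.i.d. non-Gaussian measurements, by algorithms that access $G$ only through evaluations and Euclidean projections. With each sensing distribution we associate a number $\Gamma$, the smallest Rademacher width of a function that satisfies Stein's identity for linear test functions. Let $Lr\ge\max\{50n,m\}$, and consider linear measurements with unit Gaussian noise. For every distribution with finite second moments, an algorithm making at most $ce^{ck}$ queries has worst-case error at least $\min\{1,\Gamma\}$, up to logarithmic factors. If logarithmically many marginal moments are polylogarithmically bounded, this error is attained, up to logarithmic factors and a constant factor in $k$, by a single projection. It is also attained in polynomial time, given projections, by an algorithm that learns its own score from unlabeled sensing vectors. For symmetric distributions, the same characterization holds for unknown saturating links with a dither. As consequences, in explicit parameter ranges, such algorithms need about $\sqrt{nk}$ measurements for the standard $\Theta(\log n)$-wise independent signs and about $k^{d/2}$ for Kronecker sensing of order $d\ge3$, although about $k$ suffice for exhaustive search.

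## Introduction

Compressed sensing recovers a high-dimensional signal from few measurements by exploiting its structure. Since the work of Bora et al. (2017), this structure has often been described by the range of a generative model $G$ with latent dimension $k\ll n$. To allow for unknown nonlinearities, the measurements are commonly described by the single index model (SIM)

$$y_i=f(a_i^Tx^*,w_i),\qquad i=1,\dots,m.$$

The range of $G$ is non-convex, so an algorithm is usually called efficient if it runs in polynomial time given the projection $\mathcal P_G$ onto that range.

Chen and Liu (2024) showed that a very simple efficient algorithm can work beyond Gaussian sensing. Suppose that the entries of $a$ are i.i.d. and that their density has a known sub-Gaussian score $S_p$. For first-order links, the estimator

$$\mathcal P_G\Big(\frac1m\sum_{i=1}^m\tilde y_iS_p(a_i)\Big),\tag{1}$$

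with truncated observations $\tilde y_i$, then attains the near-optimal rate $\sqrt{k\log L/m}$.

This is a sufficient condition, and it leaves three questions open. Which sensing distributions allow efficient recovery at the statistical rate? For the remaining ones, what is the best rate, and can further projections improve it? Must the score be known?

We answer these questions up to logarithmic factors for linear links and for unknown saturating links with a dither. The answers hold for each distribution separately, and require neither independent entries nor a density. With the right substitute for the score, the form (1) is near-optimal among all algorithms that treat $G$ as a black box, and this substitute can be learned by projections.

### Related Work

**SIMs with a known score:** Estimators based on Stein's identity were developed by Yang, Balasubramanian, and Liu (2017) for sparse and low-rank signals, and by Wei, Yang, and Wang (2019) for generative priors. One-step projection estimators for Gaussian designs appear in (Plan, Vershynin, and Yudovina 2017; Liu and Liu 2022), and projected gradient descent is analyzed in (Shah and Hegde 2018). These works do not give lower bounds for efficient algorithms.

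**General designs without computational constraints:** Jalal et al. (2020) handle designs with four bounded moments, and Adcock, Cardenas, and Dexter (2023) treat arbitrary linear samples. Both analyze solutions of non-convex programs. The lower bounds of Liu and Scarlett (2020) and Kamath, Price, and Karmalkar (2020) are information-theoretic, so they cannot detect a computational gap.

**Structured designs and oracle algorithms:** Suryanarayanan and Rebrova (2025) show that Kronecker measurements fail the restricted isometry property on low-rank tensors, because the sensing vectors themselves have low rank. Our examples turn this kind of alignment into a lower bound for all black-box algorithms. Oracle algorithms for general norms and convex constraints are studied in (Cherapanamjeri et al. 2020; Neykov 2025). We know of no earlier result that determines the black-box rate for each design.

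**Borrowed ideas:** Near-optimality of linear procedures through convex duality goes back to Donoho (1994). Choosing approximately unbiased weights by convex programming follows Javanmard and Montanari (2014), and the function $F_{x_0}$ below is an offset complexity in the sense of Liang, Rakhlin, and Sridharan (2015). Dithering is a standard way to linearize a quantizer (Dirksen and Mendelson 2021). Our lower bound adapts Maurey's sampling argument (Pisier 1981), Pisier's proof of the $K$-convexity inequality (Pisier 1989), and the hiding arguments of oracle complexity (Nemirovski and Yudin 1983).

### Contributions

- We define the optimal weak-score width $\Gamma$ of a design. When the truncated observations have a nearly linear conditional mean, one projection attains error $\Gamma$ times the truncation level (Theorem 1).
- We give an algorithm that attains the same bound without knowing the design. It uses logarithmically many batches of measurements, and polynomially many projections and unlabeled sensing vectors (Theorem 2).
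- For every design with finite second moments and $Lr\ge50n$, we prove a matching lower bound, up to logarithmic factors and a constant factor in $k$. It is unconditional, and holds for algorithms that know the design, have unlimited computation and make $ce^{ck}$ queries (Theorem 3).
- We compute $\Gamma$ in examples and obtain polynomial gaps between black-box and unrestricted recovery. Polynomial gaps remain even for noiseless linear measurements (Corollary 2 and Proposition 2).

For general first-order links without a dither, we prove only lower bounds.

## Preliminary

### Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $B^k(r)$ for the ball of radius $r$ in $\mathbb R^k$. Let $\mathcal G_k$ be the set of $L$-Lipschitz maps $G:B^k(r)\to B^n(1)$, where $Lr\ge1$ and $n\ge2$. The range of $G$ is $\mathcal R(G)$. The $\epsilon_i$ are independent random signs, the $g_i$ are independent standard Gaussians, and $c,C>0$ are absolute constants. We set

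$$h_+=k\log(6Lrmn),\qquad h_-=\tfrac k2\log(Lr),\qquad \Lambda=\log^2(2n)\sqrt{\log(2m)}.$$

For a finite set $V\subset B^n(1)$, let $\sigma_V(\xi)=\max_{v\in V}|\langle\xi,v\rangle|$. We call $V$ *full* if it contains the standard basis. In that case $\sigma_V$ is a norm, its dual norm $\|\cdot\|_V$ has unit ball $\mathrm{conv}(\pm V)$, and

$$\|\xi\|\le\sqrt n\,\sigma_V(\xi),\qquad \|z\|\le\|z\|_V\le\sqrt n\,\|z\|.\tag{2}$$

### The Assumption on the Measurements

The pairs $(a_i,y_i)$ are i.i.d. copies of $(a,y)$, with $\mathbb E\|a\|^2<\infty$. The law of $a$ is called the design. The signal satisfies $x^*\in\mathcal R(G)$, and its scale is included in $x^*$. Our upper bounds use the following condition.

**Assumption 1.** *For a known $\tau\ge1$, the truncation $\tilde y=\mathrm{sign}(y)\min\{|y|,\tau\}$ satisfies $\mathbb E[\beta(a)^2]\le\tau^2/(m^3n)$, where $\beta(a)=\mathbb E[\tilde y\mid a]-a^Tx^*$.*

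We have two models in mind:

$$\text{(L)}\quad y=a^Tx^*+w,\qquad\qquad\text{(D)}\quad y=\lambda f(a^Tx^*+w+w').$$

Here $w\sim N(0,1)$, the dither $w'$ is uniform on $[-\lambda,\lambda]$, and $a,w,w'$ are independent. The link $f:\mathbb R\to[-1,1]$ is unknown and measurable, with $f(t)=\mathrm{sign}(t)$ for $|t|\ge1$. It may be discontinuous or non-monotone.

**Lemma 1.** *Let $q=\max\{4,\log(m^3n)\}$ and suppose that $\|a^Tv\|_{L_q}\le\kappa$ for all unit vectors $v$. Set $\lambda=1+e(\kappa+\sqrt q)$ and $\tau=4\lambda$. Then Assumption 1 holds in model (L). It also holds in model (D) if the design is symmetric and each pair $(a_i,y_i)$ is first multiplied by an independent random sign.*

### Black-box Algorithms

A *black-box algorithm* receives the measurements, may be randomized, and accesses $G$ through adaptive queries of two kinds.

- An *evaluation* at $z$ returns $G(z)$, and the Jacobian if it exists.
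- A *projection* of $u\in\mathbb R^n$ returns the lexicographically first minimizer $z$ of $\|G(z)-u\|$, together with $\mathcal P_G(u)=G(z)$.

This class includes (1), projected gradient descent, and gradient descent in the latent space on any loss of $G(z)$.

For $x_0\in\mathcal R(G)$, define

$$F_{x_0}(\xi)=\max_{v\in\mathcal R(G)}\big\{2\langle\xi,v-x_0\rangle-\|v-x_0\|^2\big\}.$$

This function is convex, and the maximum is attained at $v=\mathcal P_G(x_0+\xi)$. One projection therefore gives the subgradient $2(v-x_0)$, whose norm is at most 4.

**Lemma 2.** *For each $x_0\in\mathcal R(G)$ there is a set $V\subset B^n(1)$ with $|V|\le e^{h_+}$ such that, for all $\xi$,*

$$0\le F_{x_0}(\xi)\le\min\big\{\|\xi\|^2,\ 2\sigma_V(\xi)^2+m^{-2}\big\}.$$

### Weak Scores

Stein's identity for linear test functions states that $\mathbb E[S_p(a)a^T]=I$. We retain only this property.

**Definition 1.** *A weak score is a function $\psi:\mathbb R^n\to\mathbb R^n$ with $\mathbb E\|\psi(a)\|^2<\infty$ and $\mathbb E[\psi(a)a^T]=I$. For any square-integrable $\psi$, put $\bar\psi=\frac1m\sum_{i=1}^m\epsilon_i\psi(a_i)$ and define its width*

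$$\omega_{m,h}(\psi)=\sup_{V\subset B^n(1),\ |V|\le e^h}\big(\mathbb E\,\sigma_V(\bar\psi)^2\big)^{1/2}.$$

*Let $\Gamma(m,h)$ be the infimum of $\omega_{m,h}(\psi)$ over all weak scores, with $\inf\emptyset=\infty$.*

The function $\Gamma$ depends only on the design, and it is nondecreasing in $h$.

## The Algorithm and Theory for Known Designs

Given a weak score $\psi$, consider

$$\hat x=\mathcal P_G\Big(\frac1m\sum_{i=1}^m\tilde y_i\psi(a_i)\Big).\tag{3}$$

**Theorem 1.** *Under Assumption 1, for every $G\in\mathcal G_k$ and $x^*\in\mathcal R(G)$,*

$$\mathbb E\|\hat x-x^*\|^2\le72\,\tau^2\,\omega_{m,h_+}(\psi)^2+m^{-2}.$$

This is the usual one-step argument. The substance of the paper is that a near-optimal choice can be computed, and that no black-box algorithm does much better.

## The Algorithm and Theory for Unknown Designs

Suppose now that we can only draw unlabeled vectors from the design. Fix a pool size $M$, let $T=\lceil\log_2(2m)\rceil$, and start from $x^{(0)}=\mathcal P_G(0)$. For $\ell=0,\dots,T-1$, perform the following steps.

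1. Draw $I_1,\dots,I_m$ independently and uniformly from $[M]$. Form a pool $b_1,\dots,b_M$ by placing a fresh labeled sample at each distinct position $I_i$, and fresh unlabeled vectors at all other positions.
2. Consider weights $\phi=(\phi_1,\dots,\phi_M)\in(\mathbb R^n)^M$ with $\phi_j=0$ whenever $\|b_j\|^2>M$. Without using the labels or the $I_i$, find $\hat\phi$ that minimizes the convex function
$$\Phi(\phi)=\mathbb E_{\epsilon,J}F_{x^{(\ell)}}\Big(\frac{56\tau}m\sum_{i=1}^m\epsilon_i\phi_{J_i}\Big)+\frac{\tau^2}{mnM}\sum_{j=1}^M\|\phi_j\|^2+\Big\|\frac1M\sum_{j=1}^M\phi_jb_j^T-I\Big\|_F^2\tag{4}$$
to expected accuracy $m^{-2}$. Here $J_1,\dots,J_m$ are independent and uniform on $[M]$. The minimization is done by the projected stochastic subgradient method.
3. Set $x^{(\ell+1)}=\mathcal P_G\big(\frac1m\sum_{i=1}^m\tilde y_{I_i}\hat\phi_{I_i}\big)$.

**Theorem 2.** *Suppose that Assumption 1 holds and that $M\ge m^2n^2\max\{1,\mathbb E\|a\|^4\}$. The algorithm uses at most $mT$ measurements and $MT$ unlabeled vectors. Its number of projections and arithmetic operations is polynomial in $M$ and $\tau$. For every $G\in\mathcal G_k$ and $x^*\in\mathcal R(G)$,*

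$$\mathbb E\|x^{(T)}-x^*\|^2\le C\big(\tau^2\,\Gamma(m,h_+)^2+m^{-2}\big).$$

**Remark 1.** The last term of (4) enforces Stein's identity on the pool. In the first term, each projection finds a direction in which the noise of the estimator resembles a signal from the prior, and the subgradient step reduces the weights in that direction. No density is estimated, and $\Gamma$ need not be known.

## The Lower Bound for Black-box Algorithms

**Theorem 3.** *Let $4\le k\le n$ and $Lr\ge50n$, and fix any design with finite second moments. Consider model (L). For every black-box algorithm that uses $m$ measurements and at most $ce^{ck}$ queries, there are $G\in\mathcal G_k$ and $x^*\in\mathcal R(G)$ such that, with probability at least $3/4$,*

$$\|\hat x-x^*\|\ge c\min\Big\{1,\ \frac{\Gamma(m,h_-)}{\Lambda}\Big\}.$$

*The algorithm may know the design and use unlimited computation. The same bound holds for every link of the form $y=f(a^Tx^*+w,w')$ with $w'$ independent of $(a,w)$, even if $f$ is known.*

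The idea is as follows. If no weak score has small width, duality produces a Gaussian signal whose posterior mean lies in the convex hull of a small fixed set. We add this set to the range of $G$. With high probability, every query that the algorithm forms is then closer to these decoys than to the signal.

**Corollary 1.** *Assume the conditions of Lemma 1, in either model, and let $\mathbb E[aa^T]\preceq I$, $6k\le n$ and $Lr\ge\max\{50n,m\}$. Put $\Gamma=\Gamma(m,3k\log(Lr))$.*

*(i) On $\mathcal G_k$, the estimator (3) with a suitable weak score has root mean squared error at most $C(\kappa+\sqrt q)\Gamma$. So does the algorithm of Theorem 2.*

*(ii) On $\mathcal G_{6k}$, every black-box algorithm with $m$ measurements and at most $ce^{ck}$ queries has, on some instance, error at least $c\min\{1,\Gamma/\Lambda\}$ with probability at least $3/4$. With $mT$ measurements, this holds with $\Lambda$ replaced by $T\Lambda$.*

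**Remark 2.** The hard models are Lipschitz maps with exponentially many pieces. Theorem 3 does not restrict algorithms that exploit the weights of a small network, or that have a stronger oracle, such as global minimization of the empirical loss.

## Examples

We call a design isotropic if $\mathbb E[aa^T]=I$.

**Proposition 1.** *Let the design be isotropic and let $2\le h\le\min\{m,n\}$.*

*(i) Always $\Gamma(m,h)\ge c\sqrt{h/m}$. If some weak score satisfies $\|\langle\psi(a),v\rangle\|_{L_s}\le Ks$ for all $s\ge2$ and all unit $v$, then $\Gamma(m,h)\le CK\sqrt{h/m}$.*

*(ii) If $a\in\{\pm1\}^n$ takes at most $N$ values and $\log(2N)\le h$, then*

$$\frac cm\sqrt{\frac{hn}{\log(2N)}}\le\Gamma(m,h)\le C\Big(\sqrt{\frac hm}+\frac{\sqrt{hn\log n}}m\Big).$$

*(iii) Let $a=u_1\otimes\dots\otimes u_d$ with $d\ge2$, where the $u_j$ are independent and uniform on $\{\pm1\}^D$, so that $n=D^d$. If $\max\{2d+2,\log m\}\le h\le D$, then, up to factors depending only on $d$,*

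$$\Gamma(m,h)\asymp\sqrt{h/m}+h^{d/2}/m.$$

*The upper bounds in (ii) and (iii) are attained by $\psi(a)=a$.*

Part (i) covers designs with a sub-Gaussian score, and log-concave designs, for which $\psi(a)=a$ works. It also covers independent centered entries with $\mathbb E|a_j|\ge c$, by taking $\psi_j(a)=(\mathrm{sign}(a_j)-\mathbb E\,\mathrm{sign}(a_j))/\mathbb E|a_j|$.

Independence cannot be weakened to limited independence. The standard construction gives $t$-wise independent signs on at most $(2n)^t$ points (Alon, Babai, and Itai 1986). Take $t=\Theta(\log n)$ to be even and at least $4\log n$. We call this the *limited-independence design*.

**Corollary 2.** *Consider model (L) with $50n\le Lr\le n^{O(1)}$, $k\ge C\log n$ and $Ck\log n\le m\le n$. Up to factors polylogarithmic in $n$, the smallest worst-case error attainable with probability $1/2$ using at most $ce^{ck}$ queries is*

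- *$\min\{1,\sqrt{kn}/m\}$ for the limited-independence design;*
- *$\min\{1,\sqrt{k/m}+k^{d/2}/m\}$ for the Kronecker design with fixed $d$ and $D\ge Ck\log n$.*

*Here $C$ may depend on $d$ and on the implicit constants in $Lr$ and $t$.*

**Remark 3.** Without a limit on queries, both designs allow error $O(\sqrt{h_+/m})$ when $m\ge Ch_+$. Indeed, $y\,a^Tv$ has mean $\langle x^*,v\rangle$ and bounded variance. Median-of-means estimates this mean to within $O(\sqrt{h_+/m})$, simultaneously for all normalized differences $v$ of a $1/m$-net of $\mathcal R(G)$. The net point that best fits these estimates has the stated error. The gaps in Corollary 2 are therefore computational.

Polynomial gaps persist without noise, and hence for every link.

**Proposition 2.** *Let $4\le k\le n$ and $Lr\ge50n$, and let the design be isotropic. Suppose that $\Pi$ is an orthogonal projection of rank $n'\ge k$, that $\|\Pi a\|^2=n'$ almost surely, and that $\Pi a$ takes at most $(Lr)^{k/2}$ values. Let $m\le c\sqrt{n'}$ and $y=a^Tx^*$. Then every black-box algorithm with at most $ce^{ck}$ queries has, on some instance, error at least $1/400$ with probability at least $3/4$.*

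For the limited-independence design with $k\ge2t$, take $\Pi=I$. This shows that $\Omega(\sqrt n)$ measurements are necessary. For the Kronecker design with $k\le D$, project onto the coordinates in $[k]^d$. This shows that $\Omega(k^{d/2})$ are necessary.

## Conclusion

Under the stated moment condition, the worst-case black-box error for linear links, and for dithered saturating links with symmetric designs, is determined up to logarithmic factors and a constant factor in $k$ by the width of the best weak score. One projection attains this error, and polynomially many projections and unlabeled vectors replace knowledge of the design. A matching characterization for all undithered first-order links remains open.

## Supplementary Material

We use two standard inequalities for a convex function $F$.

- *Symmetrization:* for independent $Z_i$, $\mathbb EF(\pm\sum_i(Z_i-\mathbb EZ_i))\le\mathbb EF(2\sum_i\epsilon_iZ_i)$.
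- *Contraction:* for fixed $z_i$ and $|t_i|\le\tau$, $\mathbb EF(\sum_i\epsilon_it_iz_i)\le\mathbb EF(\tau\sum_i\epsilon_iz_i)$.

Taking $V=\{v\}$ in Definition 1 gives, for unit $v$ and $\omega=\omega_{m,h}(\psi)$,

$$\mathbb E\langle\psi(a),v\rangle^2\le m\omega^2,\qquad\text{and hence}\qquad\mathbb E\|\psi(a)\|^2\le mn\omega^2.\tag{5}$$

The matrix with rows $a_i^T$ is denoted by $A$.

### Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $s=a^Tx^*+w$, so that $\|s\|_{L_q}\le(\lambda-1)/e$. For $t\ge\lambda-1$,

$$\mathbb E[s^2\mathbf 1\{|s|>t\}]\le t^{2-q}\|s\|_{L_q}^q\le t^2/(m^3n).$$

Taking $t=\tau$ proves the claim for (L).

In (D), no truncation occurs. Let $c_f=\frac12\int_{-1}^1f$. If $|s|\le\lambda-1$, then

$$\mathbb E[y\mid s]=\tfrac12\int_{s-\lambda}^{s+\lambda}f=s+c_f.$$

Otherwise $|\mathbb E[y\mid s]-s-c_f|\le\lambda+|s|+1\le4|s|$, because $\lambda\ge2$. Hence $\mathbb E[y\mid a]=a^Tx^*+c_f+\beta_0(a)$, where $\mathbb E\beta_0^2\le16\lambda^2/(m^3n)$. The random sign preserves the design and replaces the conditional mean by its odd part. This removes $c_f$ and does not increase the $L_2$ norm of $\beta_0$. ∎

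*Proof of Lemma 2.* Choosing $v=x_0$ gives $F_{x_0}\ge0$, and completing the square gives $F_{x_0}(\xi)\le\|\xi\|^2$.

Let $\delta=1/(2m\sqrt n)$. The set $\mathcal R(G)$ has a $\delta$-net with at most $(1+2Lr/\delta)^k$ points. Let $V$ consist of the standard basis and the vectors $(v'-x_0)/\|v'-x_0\|$ for net points $v'\ne x_0$. Then $|V|\le e^{h_+}$. For $v\in\mathcal R(G)$, passing to a nearest net point and using (2) gives

$$\langle\xi,v-x_0\rangle\le\sigma_V(\xi)(\|v-x_0\|+\delta)+\delta\|\xi\|\le\sigma_V(\xi)\big(\|v-x_0\|+1/m\big).$$

Maximizing over $\|v-x_0\|$ yields $F_{x_0}\le\sigma_V^2+2\sigma_V/m\le2\sigma_V^2+m^{-2}$. ∎

### Proof of Theorem 1

For any $u$, the inequality $\|u-\mathcal P_G(u)\|\le\|u-x^*\|$ is equivalent to

$$\|\mathcal P_G(u)-x^*\|^2\le2\langle u-x^*,\mathcal P_G(u)-x^*\rangle.\tag{6}$$

Let $u$ be the average in (3), let $\xi=u-x^*$, and let $\omega=\omega_{m,h_+}(\psi)$. By (6) and Lemma 2 with $x_0=x^*$,

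$$\|\hat x-x^*\|^2\le F_{x^*}(2\xi)\le8\sigma_V(\xi)^2+m^{-2}.$$

Since $\psi$ is a weak score, $\mathbb E\xi=\mathbb E[\beta(a)\psi(a)]$. By (5) and Assumption 1, this vector has norm at most $\tau\omega$. Symmetrization and contraction give $\|\sigma_V(\xi-\mathbb E\xi)\|_{L_2}\le2\tau\omega$. Thus $\mathbb E\sigma_V(\xi)^2\le9\tau^2\omega^2$. ∎

### Proof of Theorem 2

We may assume $\Gamma(m,h_+)<\infty$. Fix a round and condition on the earlier rounds. Write $x_0=x^{(\ell)}$, $x_1=x^{(\ell+1)}$ and $F=F_{x_0}$. For the analysis, give every pool vector a label from the model. The labeled pool is then i.i.d. and independent of $(I_i)$. Given the pool, $\hat\phi$ is independent of the labels and of $(I_i)$.

**Step 1: the minimum of $\Phi$ is small.** Let $\psi$ be a weak score and $\omega=\omega_{m,h_+}(\psi)$. Put $\nu=\max\{1,\mathbb E\|a\|^4\}$ and $B=mn\nu\le M$. Consider the feasible weights

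$$\phi_j=\psi(b_j)\mathbf 1\{\|b_j\|^2\le B\}.$$

We bound the expectation of each term of (4) over the pool.

- If the $J_i$ are distinct, Lemma 2 and contraction bound the first term by $2(56\tau)^2\omega^2+m^{-2}$. A repetition has probability at most $m^2/M\le1/n$. Given a repetition, $F\le\|\cdot\|^2$ and (5) give the bound $(56\tau)^2n\omega^2$.
- The second term is at most $\tau^2\omega^2$, by (5).
- For the third term, Cauchy–Schwarz bounds the squared bias by
$$\mathbb E\|\psi(a)\|^2\cdot\mathbb E\big[\|a\|^2\mathbf 1\{\|a\|^2>B\}\big]\le mn\omega^2\nu/B=\omega^2.$$
The variance is at most $mn\omega^2B/M\le\omega^2$.

Taking the infimum over $\psi$, we obtain

$$\mathbb E\,\Phi(\hat\phi)\le C\big(\tau^2\Gamma(m,h_+)^2+m^{-2}\big).\tag{7}$$

**Step 2: one round contracts the error.** Define

$$u=\frac1m\sum_i\tilde y_{I_i}\hat\phi_{I_i},\qquad\bar u=\frac1M\sum_j\tilde y_j\hat\phi_j,\qquad\xi_1=u-\bar u,\qquad\xi_2=\bar u-x^*.$$

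Let $\delta_0=\|x_0-x^*\|$ and $\delta_1=\|x_1-x^*\|$. From (6) and $2\|\xi_2\|\delta_1\le2\|\xi_2\|^2+\delta_1^2/2$, we get

$$\delta_1^2\le4\langle\xi_1,x_1-x^*\rangle+4\|\xi_2\|^2.$$

Using $v=x_1$ in the definition of $F(28\xi_1)$ and $v=x^*$ in that of $F(-28\xi_1)$ gives

$$56\langle\xi_1,x_1-x^*\rangle\le F(28\xi_1)+F(-28\xi_1)+2\delta_1^2+3\delta_0^2.$$

Combining the last two inequalities,

$$\delta_1^2\le\tfrac14\delta_0^2+\tfrac1{12}\big(F(28\xi_1)+F(-28\xi_1)\big)+\tfrac{14}3\|\xi_2\|^2.\tag{8}$$

Given the labeled pool and $\hat\phi$, the summands of $u$ are i.i.d. with mean $\bar u$. By symmetrization and contraction, the conditional mean of $F(\pm28\xi_1)$ is at most the first term of $\Phi(\hat\phi)$.

Next, decompose

$$\xi_2=\frac1M\sum_j\big(\tilde y_j-\mathbb E[\tilde y_j\mid b_j]\big)\hat\phi_j+\frac1M\sum_j\beta(b_j)\hat\phi_j+\Big(\frac1M\sum_j\hat\phi_jb_j^T-I\Big)x^*.$$

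Put $S=\frac1M\sum_j\|\hat\phi_j\|^2$, and let $\mathcal E$ be the event that $\frac1M\sum_j\beta(b_j)^2\le\tau^2/(mn)$. By Assumption 1, $\mathbb P(\mathcal E^c)\le m^{-2}$.

Given the pool and $\hat\phi$, the first sum has second moment at most $\tau^2S/M\le\tau^2S/(mn)$. On $\mathcal E$, the second sum has squared norm at most $\tau^2S/(mn)$. Since $\|x^*\|\le1$, the conditional mean of $\|\xi_2\|^2$ on $\mathcal E$ is therefore at most $6\Phi(\hat\phi)$.

Use (8) on $\mathcal E$, and $\delta_1\le2$ on its complement. This gives

$$\mathbb E\delta_1^2\le\tfrac14\delta_0^2+29\,\mathbb E\Phi(\hat\phi)+4m^{-2}.$$

Iterating $T$ times and applying (7) proves the error bound, because $4\cdot4^{-T}\le m^{-2}$.

**Step 3: cost.** All terms of $\Phi$ are nonnegative and $\Phi(0)=n$. Every minimizer therefore lies in the ball of radius $R=n\sqrt{Mm}$. On the feasible part of this ball, one draw of $(\epsilon,J)$ and one projection give an unbiased subgradient whose norm is at most some $R'=\mathrm{poly}(M,\tau)$. After $N$ steps, the averaged projected stochastic subgradient method has expected suboptimality $O(RR'/\sqrt N)$ (Nemirovski et al. 2009). Polynomially many steps thus give accuracy $m^{-2}$. ∎

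### Proof of Theorem 3

The first lemma converts the absence of a good weak score into a geometric statement.

**Lemma 3.** *Let $0<\gamma<\Gamma(m,h)$ and $1\le k\le n$. There are a matrix $W\succeq0$ and a full set $U\subset B^n(1)$ such that:*

- *$\mathrm{tr}\,W\ge\gamma/2$, and either $\mathrm{rank}\,W\le k$ or $\|W\|\le\mathrm{tr}\,W/k$;*
- *$|U|\le2ne^h$ and $\mathbb E\big\|\sum_{i=1}^mg_iWa_i\big\|_U\le C\Lambda$.*

*Proof.* Write $\omega=\omega_{m,h}$. This is a norm on square-integrable functions.

**Step 1: separation.** The set $\{\mathbb E[\psi(a)a^T]:\omega(\psi)\le\gamma\}$ is a convex subset of $\mathbb R^{n\times n}$ that does not contain $I$. Hence there is a matrix $H\ne0$ such that $\mathbb E\langle\psi(a),Ha\rangle\le\mathrm{tr}\,H$ whenever $\omega(\psi)\le\gamma$. Scale $H$ to have nuclear norm $\gamma$, so that $\mathrm{tr}\,H\le\gamma$. By homogeneity,

$$\mathbb E\langle\psi(a),Ha\rangle\le\omega(\psi)\quad\text{for all }\psi.\tag{9}$$

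If $\|O\|\le1$, then $\omega(O^T\psi)\le\omega(\psi)$, because $\sigma_V(O^T\xi)=\sigma_{OV}(\xi)$. So (9) also holds with $OH$ in place of $H$.

Write $(H^TH)^{1/2}=W_1+W_2$, where $W_1$ is the spectral part belonging to the $k$ largest eigenvalues. By the polar decomposition, both parts have the form $OH$. If $\mathrm{tr}\,W_1\ge\gamma/2$, take $W=W_1$. Otherwise take $W=W_2$, for which $\|W_2\|\le\mathrm{tr}\,W_1/k\le\mathrm{tr}\,W_2/k$.

**Step 2: a dual certificate.** Fix a finite $n^{-1/2}$-net of $B^n(1)$. Let $\mathcal V$ be the finite family of sets that consist of the standard basis and at most $e^h$ net points. By (2) and (9),

$$\mathbb E\langle\psi(a),Wa\rangle\le2\max_{V\in\mathcal V}\big(\mathbb E\sigma_V(\bar\psi)^2\big)^{1/2}.\tag{10}$$

Consider families $(\xi_V)_{V\in\mathcal V}$ of square-integrable $\mathbb R^n$-valued functions of $(\epsilon_i,a_i)_{i\le m}$, with the norm $\max_V(\mathbb E\sigma_V(\xi_V)^2)^{1/2}$. The dual norm is $\sum_V[\theta_V]_V$, where

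$$[\theta]_V=\big(\mathbb E\|\theta\|_V^2\big)^{1/2}.$$

The left side of (10) defines a linear functional of norm at most 2 on the subspace of families with $\xi_V=\bar\psi$ for all $V$. By the Hahn–Banach theorem, there are $\theta_V$ with $\sum_V[\theta_V]_V\le2$ such that $\theta=\sum_V\theta_V$ satisfies

$$\mathbb E\langle\bar\psi,\theta\rangle=\mathbb E\langle\psi(a),Wa\rangle\quad\text{for all }\psi.$$

Average each $\theta_V$ over permutations of the $m$ pairs, and take its odd part under $\epsilon\mapsto-\epsilon$. This preserves the identity and does not increase the norms. The identity now says that $\mathbb E[\epsilon_i\theta\mid a_i]=Wa_i$ for each $i$. Since $\theta$ is odd,

$$\mathbb E\theta=0,\qquad\mathbb E[\theta\mid\epsilon_i,a_i]=\epsilon_iWa_i.\tag{11}$$

By (2), we also have $\mathbb E\|\theta\|^2\le4$.

**Step 3: reduction to one set.** If all $\theta_V$ vanish, then $Wa=0$ almost surely and the lemma is trivial. Otherwise, draw $V_1,\dots,V_n$ independently with probabilities $\pi_V$ proportional to $[\theta_V]_V$. Put

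$$\theta'=\frac1n\sum_{l=1}^n\frac{\theta_{V_l}}{\pi_{V_l}},\qquad U=\bigcup_{l=1}^nV_l.$$

Then $|U|\le2ne^h$. Each term satisfies $[\theta_{V_l}/\pi_{V_l}]_{V_l}\le2$, so $[\theta']_U\le2$.

Over the random draw, $\theta'$ has mean $\theta$, and the average of $\mathbb E\|\theta'-\theta\|^2$ is at most $4/n$. Fix a draw that attains this bound. By (2), $[\theta'-\theta]_U\le2$. Therefore $[\theta]_U\le4$.

**Step 4: extracting the linear part.** Let $\theta=\sum_{j=0}^m\theta_j$ be the Hoeffding decomposition with respect to the independent pairs $(\epsilon_i,a_i)$. Its terms are orthogonal in $L_2$, and (11) gives $\theta_1=\sum_i\epsilon_iWa_i$.

For $t\in[0,1]$, let $\mathsf T_t\theta$ be the conditional mean of $\theta$ after each pair is independently resampled with probability $1-t$. Then $\mathsf T_t\theta=\sum_jt^j\theta_j$ (O'Donnell 2014, Chapter 8). By Jensen's inequality, $[\mathsf T_t\theta]_U\le4$.

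Let $j_0=\lceil\log_2n\rceil$ and $p(t)=\sum_{j\le j_0}t^j\theta_j$. For $t\in[0,\frac12]$, orthogonality and (2) give

$$[\mathsf T_t\theta-p(t)]_U\le\sqrt n\cdot2^{-j_0-1}\cdot2\le1.$$

Hence $[p(t)]_U\le5$ on $[0,\frac12]$.

Markov's polynomial inequality states that a real polynomial $Q$ of degree at most $j_0$ satisfies $|Q'(0)|\le4j_0^2\max_{[0,1/2]}|Q|$. Apply it to $p$ composed with a norming functional of $\theta_1=p'(0)$. This gives

$$\Big[\sum_i\epsilon_iWa_i\Big]_U\le20j_0^2.$$

Finally, write $g_i=\epsilon_i|g_i|$, and use contraction together with $\mathbb E\max_i|g_i|\le\sqrt{2\log(2m)}$. ∎

The second lemma constructs the generative model. It applies to any model for the measurements.

**Lemma 4.** *Let $4\le k\le n$, $Lr\ge50n$ and $0<\rho\le1/10$. Let $x\sim N(0,\Sigma)$, where $\mathrm{tr}\,\Sigma=\rho^2$ and either $\mathrm{rank}\,\Sigma\le k$ or $\|\Sigma\|\le\rho^2/k$. Suppose that, given the measurements of $x$, we have $x=\bar x+\zeta$, where $\zeta$ is centered Gaussian with covariance at most $\Sigma$. Suppose also that*

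$$\mathbb P(\|\bar x\|_U>\rho/80)\le0.01\tag{12}$$

*for a fixed full set $U\subset B^n(1)$ with $|U|\le2n(Lr)^{k/2}$. Then, for every black-box algorithm with at most $Q=e^{k/51200}/100$ queries, there are $G\in\mathcal G_k$ and $x^*\in\mathcal R(G)$ for which the error exceeds $\rho/40$ with probability at least $3/4$.*

*Proof.* **Step 1: the measurements alone do not suffice.** Markov's inequality gives $\mathbb P(\|x\|>1)\le0.01$. Let $\rho^2\lambda_j$ be the eigenvalues of $\Sigma$, so that $\sum_j\lambda_j=1$. Then

$$\mathbb P(\|x\|\le\rho/20)\le\sqrt e\;\mathbb Ee^{-200\|x\|^2/\rho^2}=\sqrt e\prod_j(1+400\lambda_j)^{-1/2}\le\sqrt{e/401}<0.083.$$

Anderson's (1955) inequality states that, among all translates of a ball, the centered one has the largest measure under a centered Gaussian law. So any $\tilde x$ computed from the measurements and independent randomness satisfies

$$\mathbb P(\|\tilde x-x\|\le\rho/40)\le\mathbb P(\|\zeta\|\le\rho/40)\le\mathbb P(\|x\|\le\rho/20)+\mathbb P(\|\bar x\|>\rho/40)\le0.093.\tag{13}$$

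If $\mathrm{rank}\,\Sigma\le k$, take $G(z)=Oz/r$, where the $k$ orthonormal columns of $O$ span a space containing the range of $\Sigma$. This model does not depend on $x$, and its range contains $x$ whenever $\|x\|\le1$. The claim then follows from (13). From now on, assume $\|\Sigma\|\le\rho^2/k$.

**Step 2: the decoys.** Fix an orthonormal eigenbasis of $\Sigma$. For each choice of $k$ basis vectors, take a $\frac12$-net of the unit sphere in their span. The union $U'$ of these nets has at most $(5n)^k$ points.

Let $u_{(1)}^2\ge u_{(2)}^2\ge\cdots$ be the squared coordinates of $u$ in the eigenbasis. Since $\lambda_j\le1/k$ and $\sum_j\lambda_j=1$,

$$u^T\Sigma u\le\frac{\rho^2}k\sum_{j\le k}u_{(j)}^2\le\frac{4\rho^2}k\,\sigma_{U'}(u)^2.\tag{14}$$

Define the decoy set $\Theta=\frac\rho{20}(\pm U\cup\pm U')$.

Take a maximal set of points in $B^k(r-2/L)$ with pairwise distances greater than $2/L$. By comparing volumes, it has $N\ge(Lr/2-1)^k\ge(Lr/3)^k$ points. The closed balls of radius $1/L$ around these points, which we call cells, are disjoint and lie in the interior of $B^k(r)$. Since $k\ge4$ and $Lr\ge50n$,

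$$|\Theta|\le4n(Lr)^{k/2}+2(5n)^k\le N/2.$$

Assign a distinct center $z_\vartheta$ to each $\vartheta\in\Theta$. Choose $z_*$ uniformly among the unused centers, independently of everything else. Define

$$G_0(z)=\sum_{\vartheta\in\Theta}(1-L\|z-z_\vartheta\|)_+\,\vartheta,\qquad G_1(z)=G_0(z)+(1-L\|z-z_*\|)_+\,x.$$

The summands have disjoint supports. Hence, if $\|x\|\le1$, then $G_1\in\mathcal G_k$ and $x=G_1(z_*)$.

**Step 3: the queries cannot distinguish $G_1$ from $G_0$.** Run the algorithm on the measurements of $x$, answering its queries with $G_0$. The queries and the output of this run depend only on the measurements and the internal randomness. Consider the following events for this run.

1. $\rho/20\le\|x\|\le1$. This fails with probability at most $0.093$.
2. $\|\bar x\|_U\le\rho/80$. This fails with probability at most $0.01$.
3. Every projection query $u$ satisfies $\langle u,\zeta\rangle\le\frac\rho{80}\sigma_{U'}(u)$. Conditionally on the measurements and the internal randomness, the queries are fixed. By (14) and the Gaussian tail bound, this event fails with probability at most $Qe^{-k/51200}=0.01$.
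4. No evaluation lies in the cell of $z_*$. This fails with probability at most $2Q/N\le0.01$.

Suppose that all four events hold. We show that $G_1$ gives the same answer as $G_0$ to every query. For evaluations, this follows from event 4. For the projection of $u=0$, both models return the lexicographically first point of $B^k(r)$, at which both vanish.

For a projection query $u\ne0$, let $\vartheta\in\Theta$ maximize $\langle u,\vartheta\rangle$. The maximum is positive, since $U$ is full. Events 2 and 3 give

$$\langle u,x\rangle\le\frac\rho{80}\big(\sigma_U(u)+\sigma_{U'}(u)\big)\le\frac12\langle u,\vartheta\rangle.$$

Event 1 gives $\|\vartheta\|\le\|x\|$. So, for every $s\in(0,1]$,

$$\|u-sx\|^2-\|u-s\vartheta\|^2=2s\langle u,\vartheta-x\rangle+s^2\big(\|x\|^2-\|\vartheta\|^2\big)>0.$$

Moreover, $\|u-s\vartheta\|<\|u\|$ for small $s>0$.

The segment $[0,\vartheta]$ lies in both ranges. On the cell of $z_*$, both models take values in the segment $[0,x]$. Thus neither model has a minimizer in that cell. The models agree elsewhere, so their sets of minimizers coincide.

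By induction on the queries, the runs with $G_0$ and $G_1$ have the same output. Together with (13), this shows that, conditionally on $\|x\|\le1$, the run with $G_1$ has error at most $\rho/40$ with probability at most

$$(0.093+0.123)/0.99<1/4.$$

Some fixed choice of $(x,z_*)$ therefore satisfies the claim. ∎

*Proof of Theorem 3.* The statement is trivial if $\Gamma(m,h_-)=0$. Otherwise apply Lemma 3 with $h=h_-$ and $\gamma=\min\{\Gamma(m,h_-)/2,\Lambda\}$. Put

$$\Sigma=\rho^2W/\mathrm{tr}\,W,\qquad\rho=c_1\gamma/\Lambda,$$

where $c_1\le1/10$ is a small constant.

Let $x\sim N(0,\Sigma)$, and let $Y$ be the vector of its measurements in model (L). The posterior is Gaussian, with covariance at most $\Sigma$ and mean

$$\bar x=\Sigma A^Tz,\qquad z=(I+A\Sigma A^T)^{-1}Y.$$

Given $A$, the vector $z$ is centered Gaussian with covariance $(I+A\Sigma A^T)^{-1}\preceq I$. Adding an independent Gaussian vector to $z$ and applying Jensen's inequality, we obtain

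$$\mathbb E\|\bar x\|_U\le\mathbb E\Big\|\sum_ig_i\Sigma a_i\Big\|_U\le\frac{2\rho^2}\gamma\,C\Lambda=2Cc_1\rho.$$

For small $c_1$, Markov's inequality gives (12). Lemma 4 now proves the bound.

Observations of the form $f(a^Tx^*+w,w')$ can be simulated from those of model (L), so the bound applies to them as well. ∎

*Proof of Corollary 1.* For a unit vector $v$ and a weak score $\psi$,

$$1=\mathbb E[\langle\psi(a),v\rangle\langle a,v\rangle]\le\|\langle\psi(a),v\rangle\|_{L_2}.$$

By (5), $\Gamma\ge m^{-1/2}$, which absorbs the terms $m^{-2}$. Since $h_+\le3k\log(Lr)$, part (i) follows from Lemma 1 and Theorems 1 and 2. Here $\mathbb E\|a\|^4\le\kappa^4n^2$, so a pool of polynomial size suffices.

Part (ii) is Theorem 3 with latent dimension $6k$. For its last sentence, Jensen's inequality shows that $m\,\omega_{m,h}(\psi)$ is nondecreasing in $m$. Hence $\Gamma(mT,h)\ge\Gamma(m,h)/T$. ∎

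### Proofs for the Examples

*Proof of Proposition 1.* We first establish two general bounds.

For the first, Latała (1997, Corollary 2) shows that i.i.d. symmetric variables satisfy, for $2\le h\le m$,

$$\Big\|\sum_{i=1}^mX_i\Big\|_{L_h}\le C\sup_{2\le s\le h}\frac hs\Big(\frac mh\Big)^{1/s}\|X_1\|_{L_s}.$$

A maximum of at most $e^h$ variables has $L_2$ norm at most $e$ times their largest $L_h$ norm. Therefore

$$\omega_{m,h}(\psi)\le\frac Cm\sup_{\|v\|=1}\ \sup_{2\le s\le h}\frac hs\Big(\frac mh\Big)^{1/s}\|\langle\psi(a),v\rangle\|_{L_s}.\tag{15}$$

For the second, let $\Pi$ be an orthogonal projection of rank $n'$ such that $\Pi a$ takes at most $N$ values. Suppose that $j=\lfloor h/\log(2N)\rfloor$ satisfies $1\le j\le m$. The vector $Z=\sum_{i\le j}\epsilon_i\Pi a_i$ takes at most $e^h$ values. Let $V$ consist of its normalized nonzero values. For every weak score,

$$\frac{jn'}m=\mathbb E\langle\bar\psi,Z\rangle\le\mathbb E\big[\sigma_V(\bar\psi)\|Z\|\big]\le\omega_{m,h}(\psi)\sqrt{jn'}.$$

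Hence

$$\Gamma(m,h)\ge\sqrt{jn'}/m.\tag{16}$$

(i) The upper bound follows from (15). For the lower bound, let $V$ be a $\frac12$-net of the unit sphere in the first $l=\lfloor h/\log5\rfloor$ coordinates. Each coordinate of a weak score has second moment at least 1. So $\mathbb E\sigma_V(\bar\psi)^2\ge l/(4m)$.

(ii) The lower bound is (16) with $\Pi=I$. For the upper bound, take $\psi(a)=a$. Given $A$, each $\langle\bar\psi,v\rangle$ is sub-Gaussian with variance proxy $\|A\|^2/m^2$. Hence $\mathbb E\sigma_V(\bar\psi)^2\le Ch\,\mathbb E\|A\|^2/m^2$. Since the rows are isotropic with squared norm $n$, the matrix Chernoff inequality (Tropp 2015, Theorem 5.1.1) gives $\mathbb E\|A\|^2\le C(m+n\log n)$.

(iii) Let $D'=\lfloor(h-1)/d\rfloor\ge h/(2d)$, and project onto the coordinates in $[D']^d$. Then $\Pi a$ takes at most $N=2^{dD'}$ values, and (16) gives $\Gamma\ge(h/2d)^{d/2}/m$. Combining this with (i) proves the lower bound.

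For the upper bound, hypercontractivity gives $\|a^Tv\|_{L_s}\le s^{d/2}$ (O'Donnell 2014, Theorem 9.21). The logarithm of $(m/h)^{1/s}s^{d/2-1}$ is convex in $\log s$. So the supremum in (15) is bounded by the values at $s=2$ and $s=h$. As $h\ge\log m$, these are $O_d(\sqrt{hm})$ and $O(h^{d/2})$. ∎

*Proof of Corollary 2.* Both $h_+$ and $h_-$ are $\Theta(k\log n)$, and they satisfy the conditions of Proposition 1.

For the limited-independence design, $\log(2N)=O(\log^2n)$. Its marginal moments of order $t\ge q$ agree with those for independent signs, so $\kappa\le\sqrt t$. For the Kronecker design, $\kappa\le q^{d/2}$. In both cases $\tau$ is polylogarithmic in $n$.

The claim follows from Theorems 1 and 3 and Proposition 1, since the output $\hat x=0$ always has error at most 1. ∎

*Proof of Proposition 2.* Take $\rho=1/10$ and $\Sigma=\rho^2\Pi/n'$. Let $U$ consist of the standard basis and the values of $\Pi a/\sqrt{n'}$. Put $K=A\Pi A^T$.

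Isotropy gives $\mathbb E\|K-n'I\|_F^2=m(m-1)n'$. So $K\succeq(n'/2)I$ with probability at least $1-4c^2$.

On this event, the posterior mean is $\bar x=\sum_iz_i\Pi a_i$, where $z=K^{-1}Ax$. Given $A$, the vector $z$ is centered Gaussian with covariance $(\rho^2/n')K^{-1}\preceq2(\rho/n')^2I$. Hence

$$\mathbb E\big[\|\bar x\|_U\mid A\big]\le\sqrt{n'}\sum_i\mathbb E\big[|z_i|\mid A\big]\le\frac{\sqrt2\,\rho m}{\sqrt{n'}}\le\sqrt2\,c\rho.$$

For small $c$, Markov's inequality gives (12). Lemma 4 then yields error greater than $\rho/40=1/400$ with probability at least $3/4$. ∎
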